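\documentclass[english,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\allowdisplaybreaks

\begin{document}

\title{Beyond the Counting Bound in Adaptive Group Testing \\ with Finitely Divisible Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noiseless adaptive group testing with $n$ items and $d$ defectives, where $d\to\infty$, $d=o(n)$, and each item may be tested at most $\gamma$ times for a fixed $\gamma\ge2$. Tan and Scarlett placed the optimal number of tests between $\gamma/e$ and $\gamma$ times $d(n/d)^{1/\gamma}$, using a counting bound and a splitting algorithm. We show that the counting bound cannot be attained if $d/\sqrt n\to\infty$, or if no error is allowed. In both cases the leading constant is at least
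\[
c^-_\gamma=\gamma\Big(\frac{\gamma-2}{e(\gamma-1)}\Big)^{1-2/\gamma},
\]
where $c_2^-=2$. In particular, Dorfman's procedure is then asymptotically optimal among all adaptive algorithms that test each item at most twice. We also give a randomized algorithm that never errs, and whose leading constant, in expectation and with high probability, is within a factor $\min\{1.11,\exp(2e^{2-\gamma})\}$ of $c_\gamma^-$, up to an arbitrarily small loss. Finally, when $d=o(\sqrt n)$, we attain vanishing error probability with a constant strictly below $c_\gamma^-$. Thus, for every fixed $\gamma\ge2$, the leading constant of small-error adaptive testing undergoes a phase transition at $d=\sqrt n$.
\end{abstract}

\section{Introduction}

A group test is applied to a pool of items and reports whether the pool contains a defective. Since the work of Dorfman \cite{Dor43}, the central question has been how many such tests are needed to find $d$ defectives among $n$ items; see \cite{Ald19} for a survey. When each test consumes part of a sample, it is natural to require that no item be tested more than $\gamma$ times. This is the model of \emph{$\gamma$-divisible items} of Gandikota \textit{et al.} \cite{Gan19}.

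Tan and Scarlett \cite{Tan20} determined the number of adaptive tests in this model up to a factor of $e$, and asked for optimal or near-optimal constants. Their converse uses only one consequence of the constraint, namely that at most $\gamma d$ tests are positive. In this paper we identify a second consequence: when defectives are numerous, or errors are forbidden, the last test of an item can hardly ever be shared. We quantify the cost of this restriction, and we construct an algorithm that pays almost exactly this cost.

\subsection{Problem Setup} \label{sec:setup}

The defective set $\D$ is a uniformly random subset of $\{1,\dots,n\}$ of known size $d$. A test is positive if it contains a member of $\D$, and negative otherwise. An algorithm may be randomized, may choose each test in light of all earlier outcomes, and must place each item in at most $\gamma$ tests. It returns an estimate $\widehat{\D}$, and we write $P_e=\PP(\widehat\D\ne\D)$.

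Throughout the paper, $\gamma\ge2$ is a fixed integer, and $n\to\infty$ with $d\to\infty$ and $d=o(n)$. Tests are counted in units of
\begin{equation}
    T_*=d\Big(\frac nd\Big)^{1/\gamma}.
\end{equation}

{\bf Recovery Criteria.} We distinguish three requirements.
\begin{enumerate}
    \item \emph{Small error:} the algorithm has a fixed budget of $T$ tests, and $P_e\to0$.
    \item \emph{Zero error:} the algorithm has a fixed budget of $T$ tests, and $P_e=0$.
    \item \emph{Las Vegas:} the algorithm is correct for every defective set, of any size, and every value of its random seed. Its cost is the expected number of tests when $\D$ is drawn as above.
\end{enumerate}

\subsection{Related Work} \label{sec:related}

To our knowledge, the best published adaptive bounds are the following, which we state for fixed $\gamma$. The asymptotic bounds also appear in \cite{Geb22}, with the same gap.

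\begin{theorem}\textup{\cite{Tan20}} \label{thm:TS}
    Every algorithm with a budget of $T$ tests satisfies
    \begin{equation}
        1-P_e\le \binom nd^{-1}\sum_{i=0}^{\gamma d}\binom Ti, \label{eq:counting}
    \end{equation}
    and hence needs $T\ge(\gamma/e-o(1))T_*$ if $P_e$ is bounded away from one. A deterministic splitting algorithm attains zero error with $(\gamma+o(1))T_*$ tests.
\end{theorem}

The sum in \eqref{eq:counting} is at most $(\frac{eT}{\gamma d})^{\gamma d}$ for $T\ge\gamma d$, and $\binom nd=(\frac{en}{d})^de^{-o(d)}$. Thus, \eqref{eq:counting} in fact yields the slightly larger constant
\begin{equation}
    c_\gamma^{\rm count}=\gamma e^{-1+1/\gamma},
\end{equation}
and we use this as our benchmark. The counting argument builds on \cite{Bal13}, and De Bonis \cite{DeB16} studied a direct constraint on the number of positive tests. The splitting algorithm is of the multistage type introduced by Li \cite{Li62}, and for $\gamma=2$ it is Dorfman's procedure.

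Several of our ingredients have precedents. Items hidden in all of their tests underlie the non-adaptive converses of \cite{Tan20,Geb22,Coj20}, and the bounds of \cite{Tan20,Geb22} for non-adaptive designs change behavior at $d=\sqrt n$. Those arguments need the design to be fixed in advance. Procedures that are \emph{required} to end with individual tests are known as conservative \cite{Ald20}; we make no such assumption. Relating algorithms for exactly $d$ defectives to inputs with fewer defectives is a classical device \cite{Hwa81}. The overlapping time windows in our algorithm resemble spatial coupling, which was brought to group testing in \cite{Coj20}. The joint distribution of delays that we use is an extremal coupling due to Wang and Wang \cite{Wan11}. Finally, the idea of interrupting individual testing once a defective is found, used in Section \ref{sec:sparse}, is due to Sterrett \cite{Ste57}.

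\subsection{Overview of the Paper}

Our contributions are as follows; Table \ref{tab:constants} gives numerical values.
\begin{itemize}
    \item In Section \ref{sec:dense}, we prove a converse with a constant $c_\gamma^->c_\gamma^{\rm count}$ (Theorem \ref{thm:converse}). It applies to zero-error and Las Vegas algorithms, and to small-error algorithms when $d/\sqrt n\to\infty$. We then give a Las Vegas algorithm, which also yields a small-error algorithm, with a constant arbitrarily close to a value $c_\gamma^+$ (Theorem \ref{thm:upper}). The ratio $c_\gamma^+/c_\gamma^-$ equals one for $\gamma=2$, never exceeds $1.11$, and is $1+O(e^{-\gamma})$.
    \item In Section \ref{sec:sparse}, we show that for $d=o(\sqrt n)$, small error is attainable with a constant arbitrarily close to a value $c_\gamma^{\rm sp}<c_\gamma^-$ (Theorem \ref{thm:sparse}). The threshold $\sqrt n$ in the converse is therefore sharp for every $\gamma\ge2$.
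\end{itemize}

\begin{table}[t]
\centering
\caption{Bounds on the number of tests, in units of $T_*=d(n/d)^{1/\gamma}$.}
\label{tab:constants}
\begin{tabular}{l|cccccc}
$\gamma$ & 2&3&4&5&6&7\\ \hline
Converse stated in \cite{Tan20}, $\gamma/e$ & 0.736&1.104&1.472&1.839&2.207&2.575\\
Counting bound, $c_\gamma^{\rm count}$ & 1.213&1.540&1.889&2.247&2.608&2.971\\
Algorithm for $d=o(\sqrt n)$, $c_\gamma^{\rm sp}$ (Theorem \ref{thm:sparse}) & 1.414&1.651&1.968&2.292&2.627&2.979\\
New converse, $c_\gamma^-$ (Theorem \ref{thm:converse}) & 2&1.706&1.981&2.309&2.655&3.008\\
New algorithm, $c_\gamma^+$ (Theorem \ref{thm:upper}) & 2&1.890&2.087&2.354&2.673&3.016\\
Algorithm of \cite{Tan20} & 2&3&4&5&6&7
\end{tabular}
\end{table}

{\bf Notation.} Logarithms are natural, $0^0=1$, and empty products equal one. Implied constants in the proofs may depend on $\gamma$ and on fixed parameters of the algorithms. We set
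\begin{equation}
    m=\gamma-2,\qquad k=\gamma-1,\qquad p=\frac dn,\qquad q=p^{1/\gamma},
\end{equation}
so that $T_*=d/q=nq^k$. Our three constants are values of the increasing function
\begin{equation}
    \varphi(\lambda)=\gamma\Big(\Big(\frac mk\Big)^m\lambda\Big)^{1/\gamma}.
\end{equation}

\section{The Dense and Error-Free Settings} \label{sec:dense}

We first state the converse and describe the algorithm. The proofs follow in Sections \ref{sec:prelim}--\ref{sec:pf_upper}.

\subsection{Information-Theoretic Lower Bound}

\begin{theorem} {\em (Converse Beyond Counting)} \label{thm:converse}
    Fix $\gamma\ge2$, suppose that $d\to\infty$ and $d=o(n)$, and fix a positive constant
    \begin{equation}
        c<c_\gamma^-:=\varphi(e^{-m})=\gamma\Big(\frac{\gamma-2}{e(\gamma-1)}\Big)^{1-2/\gamma}.
    \end{equation}
    The following hold for adaptive algorithms that test each item at most $\gamma$ times.
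    \begin{enumerate}
        \item[(i)] If $d/\sqrt n\to\infty$, then every algorithm with a budget of $cT_*$ tests has $P_e\to1$.
        \item[(ii)] For large $n$, no zero-error algorithm has a budget of at most $cT_*$ tests.
        \item[(iii)] For large $n$, every Las Vegas algorithm uses at least $cT_*$ tests in expectation.
    \end{enumerate}
\end{theorem}
\begin{proof}
    See Section \ref{sec:pf_converse}.
\end{proof}

Since $(1+1/m)^m<e$ for $m\ge1$, the ratio $c_\gamma^-/c_\gamma^{\rm count}=(e(m/k)^m)^{1/\gamma}$ exceeds one for every $\gamma\ge2$. For $\gamma=2$ we have $c_2^-=2$, which matches Theorem \ref{thm:TS}. Dorfman's $2\sqrt{nd}$ tests are therefore asymptotically optimal in all three cases.

Informally, an item whose first $\gamma-1$ tests are positive needs a test of its own. It needs this test even if those positive outcomes have been explained by other items, and in that case the test is almost certain to be negative and conveys little information.

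\subsection{Adaptive Algorithm} \label{sec:algorithm}

Algorithm \ref{alg:main} works in rounds of $W$ pools. Each item is scheduled for $k$ pools in distinct rounds, the last of which is its \emph{closing round}, and it keeps one test for individual use. Once a defective is confirmed, its pools are \emph{explained}. Other items that passed through these pools are then unlikely to be defective, so those with two or more tests left are set aside and cleared cheaply at the end.

The schedule is generated from a random vector $(U_0,\dots,U_m)$ with uniform marginals on $(0,1)$; the coordinate $U_0$ is needed only in Section \ref{sec:sparse}. A small value of $U_j$ places the $j$-th pool long before the closing round, leaving more time for it to be explained. The number of individual tests turns out to be proportional to $\E[U_1\cdots U_m]$, and we choose the dependence among the coordinates to make this small. Lemma \ref{lem:coupling} below attains the values $\Lambda_0=1$, $\Lambda_1=\frac12$, $\Lambda_2=\frac16$, and
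\begin{equation}
    \Lambda_m=m\int_0^z t(1-(m-1)t)^{m-1}\,dt+(1-mz)\,z(1-(m-1)z)^{m-1},\qquad m\ge3, \label{eq:Lambda}
\end{equation}
where $z$ is the smallest positive solution of
\begin{equation}
    \log\frac{1-(m-1)z}{z}=m(1-mz). \label{eq:z}
\end{equation}

\begin{algorithm}[t]
\caption{Staggered pooling for $\gamma$-divisible items} \label{alg:main}
\begin{algorithmic}[1]
    \REQUIRE $n$, $d$, $\gamma$, positive integers $K$ and $L$, and a real number $x>0$
    \STATE Set $W\leftarrow\lceil xT_*/L\rceil$ and $b\leftarrow\lceil q^{-3/2}\rceil$, and make all items active
    \FOR{each item, independently}
        \STATE Draw a closing round $s$ uniformly from $\{1,\dots,L\}$, and an independent copy of $(U_0,\dots,U_m)$
        \STATE Set the delays $r_0\leftarrow0$ and $r_j\leftarrow m(K-\lceil KU_j\rceil)+j$ for $j=1,\dots,m$
        \STATE For $j=0,\dots,m$, independently choose one of the $W$ pools of round $s-r_j$ uniformly at random
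    \ENDFOR
    \FOR{$t=1-mK$ to $L$}
        \STATE Test each pool of round $t$, using the active items that chose it
        \STATE Declare the items in negative tests non-defective, and deactivate them
        \STATE Individually test and deactivate each active item with closing round $t$ \label{line:individual}
        \STATE Mark all $k$ pools of each defective found in Line \ref{line:individual} as explained
        \STATE Deactivate each active item that chose an explained pool, and place it in the reserve
    \ENDFOR
    \FOR{$h=2$ to $\gamma-1$}
        \STATE Divide the reserve items with $h$ tests left into groups of size $b^{h-1}$ (the last may be smaller), and test them
        \STATE Split each positive group evenly into at most $b$ parts and test these, repeating down to single items
    \ENDFOR
    \RETURN the items that were positive in an individual test
\end{algorithmic}
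\end{algorithm}

\begin{theorem} {\em (Staggered Pooling Performance)} \label{thm:upper}
    Fix $\gamma\ge2$ and $\epsilon>0$, suppose that $d\to\infty$ and $d=o(n)$, and let $c_\gamma^+=\varphi(\Lambda_m)$. There are $K$, $L$ and $x$, depending only on $\gamma$ and $\epsilon$, for which Algorithm \ref{alg:main} has the following properties. It tests each item at most $\gamma$ times, is always correct, and runs in a number of stages that does not depend on $n$. For every defective set of size $d$, it uses at most $(c_\gamma^++\epsilon)T_*$ tests, both in expectation (for large $n$) and with probability $1-o(1)$. Moreover,
    \begin{equation}
        1\le\frac{c_\gamma^+}{c_\gamma^-}=(e^m\Lambda_m)^{1/\gamma}\le\min\big\{1.11,\ \exp(2e^{2-\gamma})\big\}. \label{eq:ratio}
    \end{equation}
\end{theorem}
\begin{proof}
    See Section \ref{sec:pf_upper}.
\end{proof}

Stopping the algorithm after $(c_\gamma^++\epsilon)T_*$ tests gives a small-error algorithm with that budget.

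\textit{Comparisons:} Consider Las Vegas algorithms, or small-error algorithms with $d/\sqrt n\to\infty$. The constant $\gamma$ of \cite{Tan20} is then optimal for $\gamma=2$, and for no larger $\gamma$. As $\gamma$ grows, the ratio $c_\gamma^-/c_\gamma^{\rm count}$ equals $1+\frac{1}{2\gamma^2}+O(\gamma^{-3})$, whereas the uncertainty left by \eqref{eq:ratio} is exponentially small. Hence, $c_\gamma^-$ agrees with the optimal constant to all orders in $1/\gamma$, and the counting bound does not.

\subsection{Preliminary Definitions and Results} \label{sec:prelim}

In the converse, we fix the random seed and work with a deterministic algorithm. We also assume that an item is never tested again after it appears in a negative test, since deleting it from later tests changes no outcome.

\begin{definition}
    An item is \emph{terminal} in its $\gamma$-th test, and \emph{penultimate} in its $(\gamma-1)$-th test. A non-defective item is \emph{masked} if it appears in no negative test. For the run on a defective set $\D$, let $M(\D)$ be the number of masked items, and let
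    \begin{equation}
        H(\D)=\sum_{t\text{ negative}}\max\{h_t-1,0\},
    \end{equation}
    where $h_t$ is the number of terminal items in test $t$.
\end{definition}

For the algorithm, we need the following result on complete mixability; see also \cite[Sec.~2.2]{Wan15}.

\begin{lemma}\textup{\cite{Wan11}} \label{lem:WW}
    Suppose that a distribution has a monotone density on its support $[\alpha,\beta]$, and that its mean lies in $[\alpha+\frac{\beta-\alpha}m,\ \beta-\frac{\beta-\alpha}m]$. Then there exist $m$ random variables, each with this distribution, whose sum is constant.
\end{lemma}

For $m\ge3$, the construction of $(U_1,\dots,U_m)$ in the next lemma is that of \cite{Wan11}. We include the verification for completeness.

\begin{lemma} \label{lem:coupling}
    For every $m\ge0$, there is a random vector $(U_0,\dots,U_m)$ with uniform marginals on $(0,1)$ such that $\E[U_1\cdots U_m]=\Lambda_m$ and
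    \begin{equation}
        \Lambda_m':=\frac1k\,\E[(m+U_0)U_1\cdots U_m]<e^{-m}. \label{eq:Lambda_prime}
    \end{equation}
    In addition, \eqref{eq:ratio} holds.
\end{lemma}
\begin{proof}
    For $m=0$ we have $\Lambda_0'=\frac12$. For $m=1$, take $U_0=1-U_1$, which gives $\Lambda_1'=\frac13<e^{-1}$. For $m=2$, take $U_2=1-U_1$ and $U_0=|1-2U_1|$. Then $U_1U_2=(1-U_0^2)/4$, which gives $\Lambda_2=\frac16$ and $\Lambda_2'=\frac{19}{144}<e^{-2}$. In these three cases, $(e^m\Lambda_m)^{1/\gamma}$ equals $1$, $1.107\ldots$ and $1.053\ldots$, in agreement with \eqref{eq:ratio}.

    Let $m\ge3$. The left side of \eqref{eq:z} minus the right side tends to $+\infty$ as $z\downarrow0$. At $z=2e^{-m}$ it equals
    \[
        \log\big(1-2(m-1)e^{-m}\big)-\log2+2m^2e^{-m}.
    \]
    This is $-0.019\ldots$ for $m=3$, and it is negative for $m\ge4$ because then $2m^2e^{-m}<\log2$. Hence $z$ exists, and $z<2e^{-m}<1/m$.

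    Put $y=1-(m-1)z$, $\alpha=-\log y$ and $\beta=-\log z$, so that \eqref{eq:z} reads $\beta-\alpha=m(y-z)$. If $V$ is uniform on $[z,y]$, then $-\log V$ has a decreasing density on $[\alpha,\beta]$, with mean
    \[
        \alpha+1-\frac{z(\beta-\alpha)}{y-z}=\alpha+1-mz=\alpha+\frac{\beta-\alpha}m.
    \]
    By Lemma \ref{lem:WW}, there are $V_1,\dots,V_m$, each uniform on $[z,y]$, with constant product $e^{-(m-1)\alpha-\beta}=zy^{m-1}$.

    With probability $1-mz$, let $(U_1,\dots,U_m)=(V_1,\dots,V_m)$. Otherwise, draw $t$ uniformly from $(0,z)$, set a uniformly chosen coordinate to $t$, and set the others to $1-(m-1)t$. Each $U_j$ has density one on each of $(0,z)$, $(z,y)$ and $(y,1)$, and the expected product is \eqref{eq:Lambda}. Furthermore,
    \begin{equation}
        e^{-m}\stackrel{(a)}{\le}\Lambda_m\stackrel{(b)}{\le} zy^{m-1}\stackrel{(c)}{=}y^me^{-m+m^2z}\stackrel{(d)}{\le} e^{-m+mz}, \label{eq:Lambda_bound}
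    \end{equation}
    where (a) is Jensen's inequality, (b) holds because $t(1-(m-1)t)^{m-1}$ increases on $[0,1/m]$, (c) is \eqref{eq:z}, and (d) uses $y\le e^{-(m-1)z}$. Therefore $(e^m\Lambda_m)^{1/\gamma}\le e^z\le\exp(2e^{-m})<1.11$, which proves \eqref{eq:ratio}.

    Finally, take $U_0$ independent of the other coordinates, so that $\Lambda_m'=(1-\frac1{2m+2})\Lambda_m$. For $m\ge5$ we have $mz<2me^{-m}<\frac1{2m+2}$, and \eqref{eq:Lambda_prime} follows from \eqref{eq:Lambda_bound}. For $m=3$ we have $z=0.0945\ldots$ and $\Lambda_3<0.055<\frac87e^{-3}$. For $m=4$ we have $z=0.0254\ldots$ and $\Lambda_4<0.0192<\frac{10}9e^{-4}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse} (Converse Beyond Counting)} \label{sec:pf_converse}

The proof has three steps. We first bound the number of runs on which $M+H$ is small. We then show that when $d/\sqrt n\to\infty$, runs on which $M+H$ is large rarely succeed. Lastly, we deduce the three parts of the theorem.

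\paragraph{A Weighted Counting Bound}

\begin{lemma} \label{lem:kraft}
    Fix a deterministic algorithm. Let $\mathcal F$ be a family of sets of size at most $d$ that produce pairwise distinct outcome sequences. Suppose that on each $\D\in\mathcal F$, the algorithm stops within $T$ tests, tests each item at most $\gamma$ times, and has $M(\D)+H(\D)\le N$. Then for all $u\in(0,\frac12]$ and $\delta\in(0,1]$, with $v=u+3u^2$,
    \begin{equation}
        |\mathcal F|\le\delta^{-N}\,e^{v((1+\delta)T+d+N)}\,\Big(e\Big(\frac mk\Big)^mu^\gamma\Big)^{-d}. \label{eq:kraft}
    \end{equation}
\end{lemma}
\begin{proof}
    Refine the decision tree by recording, at each positive test, the set $J$ of penultimate items in that test that are defective. An item that is terminal in a test was earlier penultimate in a positive test, so its status has already been recorded. Each node therefore determines which of the following types its test has:
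    \begin{itemize}
        \item type 0: it contains no terminal item;
        \item type 1: it contains terminal items, none of them defective;
        \item type 2: it contains a defective terminal item, and so must be positive.
    \end{itemize}
    Let $B=e^{1/k}<3$ and $A=Bm/k\le1$. Then $A+B\tau$ is the tangent to $e^\tau$ at $\tau=1/k$, and $A^mB=e(m/k)^m$. For a test with $\ell$ penultimate items, put
    \[
        w(\emptyset)=Au\,e^{-v\ell},\qquad w(J)=(Bu^2)^{|J|}e^{-v\ell}\quad(J\ne\emptyset).
    \]
    Summing over all subsets $J$ of these $\ell$ items gives
    \begin{align}
        \sum_Jw(J)&=e^{-v\ell}\big(Au+(1+Bu^2)^\ell-1\big)\nonumber\\
        &\stackrel{(a)}{\le}e^{-v\ell}\big(Au+Bu^2\ell\,e^{Bu^2\ell}\big)
        \stackrel{(b)}{\le}u(A+Bu\ell)e^{-u\ell}\stackrel{(c)}{\le}u, \label{eq:wsum}
    \end{align}
    where (a) uses $e^\tau-1\le\tau e^\tau$, (b) uses $v\ge u+Bu^2$, and (c) is the tangent inequality. Give the branches leaving a node the following weights:
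    \[
    \begin{array}{c|cc}
        &\text{negative}&\text{positive, with record }J\\ \hline
        \text{type 0}&1-u&w(J)\\
        \text{type 1}&1-\delta u&\delta\,w(J)\\
        \text{type 2}&0&(Bu^2)^{|J|}e^{-v\ell}
    \end{array}
    \]
    At each node the weights sum to at most one. This follows from \eqref{eq:wsum} for types 0 and 1, and from $(1+Bu^2)^\ell\le e^{v\ell}$ for type 2. Define the weight of a leaf as the product of the weights on its path. The leaf weights then sum to at most one, and the members of $\mathcal F$ reach distinct leaves. It remains to bound the weight of the leaf of each $\D\in\mathcal F$ from below.

    Let $T_0$ be the number of type-0 tests on the path, and let $F$ be the sum of $\ell$ over its positive tests. Thus $F$ counts the items whose first $\gamma-1$ tests are positive. Each such item is defective, or masked, or terminal in a negative test. At most $T-T_0$ tests contain terminal items, so
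    \begin{equation}
        F\le d+M(\D)+(T-T_0)+H(\D)\le T-T_0+d+N. \label{eq:F}
    \end{equation}
    The factors on the path are bounded as follows.
    \begin{itemize}
        \item The negative tests contribute at least $e^{-vT_0-\delta vT}$, since $1-\tau\ge e^{-\tau-\tau^2}$ on $[0,\frac12]$.
        \item The factors $e^{-v\ell}$ contribute $e^{-vF}$.
        \item There are at most $N$ factors $\delta$. Indeed, a terminal item in a positive type-1 test is masked, and an item is terminal only once.
        \item There are at most $d$ factors $Bu^2\le1$, since a defective is penultimate only once.
        \item There are at most $md$ factors $Au\le1$. Each comes from a positive test with no terminal or penultimate defective, and such a test is among the first $m$ tests of some defective. For $m=0$ there are no such factors.
    \end{itemize}
    Multiplying these bounds and applying \eqref{eq:F}, we find that the leaf weight is at least the reciprocal of the right side of \eqref{eq:kraft}.
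\end{proof}

\begin{corollary} \label{cor:kraft}
    In Lemma \ref{lem:kraft}, suppose that $T=cT_*$ for a fixed $c\in(0,c_\gamma^-)$, and that $N=o(d)$. Then $|\mathcal F|\le e^{-\Omega(d)}\binom nd$, uniformly over algorithms.
\end{corollary}
\begin{proof}
    Take $u=\gamma d/T=\gamma q/c$, which tends to zero, and a fixed $\delta$. Then $vT=(\gamma+o(1))d$ and $v(d+N)=o(d)$. Since $\frac1d\log\binom nd=\log\frac nd+1-o(1)$, \eqref{eq:kraft} gives
    \[
        \frac1d\log\frac{|\mathcal F|}{\binom nd}\le\gamma(1+\delta)-2-\log\Big[\Big(\frac mk\Big)^m\Big]+\gamma\log\frac c\gamma+o(1)=\gamma\delta+\gamma\log\frac c{c_\gamma^-}+o(1).
    \]
    The limit of the right side is negative when $\delta$ is small enough.
\end{proof}

\paragraph{Shared Last Tests Cause Errors}

\begin{lemma} \label{lem:masked}
    Suppose that $d/\sqrt n\to\infty$ and $d=o(n)$. Then, uniformly over deterministic algorithms that test each item at most $\gamma$ times,
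    \[
        \PP\big(\widehat\D=\D,\ M(\D)+H(\D)>\sqrt n\big)\to0.
    \]
\end{lemma}
\begin{proof}
    Let $N=\sqrt n$, $\eta=(pN)^{-1/4}$ and $N_0=\lfloor\eta^2N/20\rfloor$. Since $pN=d/\sqrt n\to\infty$, we have $\eta\to0$ and $pN_0\to\infty$.

    \emph{An exposure process.} Give the items independent uniform labels in $(0,1)$, independently of $\D$. An observer follows the run and \emph{opens} items, thereby learning their statuses. If a test contains a defective that is already open, nothing is opened at that test. Otherwise, the observer groups the unopened items of the test into \emph{units}: as many terminal items as possible are paired up by a fixed rule, and every other item forms a unit by itself. The units are opened in increasing order of their smallest label, stopping after the first unit that contains a defective. After the last test, the remaining items are paired up, with at most one left over, and are all opened.

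    Once a test has been handled, it either contains an open defective or consists of open non-defectives. Hence, given the labels, the next unit is always determined by the statuses seen so far.

    \emph{Ties create ambiguity.} Call an opened pair a \emph{tie} if it contains exactly one defective. Exchanging the statuses within a tie leaves all outcomes unchanged. Indeed, the outcomes of tests handled before the pair was opened are determined by other items. If the pair was opened at a test, then that test contains both items and stays positive, and neither item is tested again.

    Thus, if there are $\tau$ ties, at least $\tau+1$ sets of size $d$ share the outcomes of $\D$. At most one set is decoded correctly for each outcome sequence, so
    \begin{equation}
        \PP\big(\widehat\D=\D,\ \text{at least }pN_0/4\text{ ties}\big)\le\frac4{pN_0}=o(1). \label{eq:ties}
    \end{equation}

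    \emph{Many pairs are opened.} Fix $\D$ with $M(\D)+H(\D)>N$, so that only the labels are random. Pair up the masked items, and pair up the terminal items within each negative test. This gives
    \[
        \Big\lfloor\frac{M(\D)}2\Big\rfloor+\sum_{t\text{ negative}}\Big\lfloor\frac{h_t}2\Big\rfloor\ge\frac{N-1}2
    \]
    disjoint \emph{couples} of non-defective items, which need not coincide with the observer's pairs. Designate one defective in each positive test. Call a couple \emph{safe} if
    \begin{enumerate}
        \item[(S1)] in every positive test that meets the couple, the designated defective has label at most $1-\eta$; and
        \item[(S2)] both members of the couple have labels above $1-\eta$.
    \end{enumerate}
    A couple violates (S1) with probability at most $2\gamma\eta$. By Markov's inequality, at least half of the couples satisfy (S1) with probability at least $1-4\gamma\eta$. Given the labels of the defectives, the couples satisfy (S2) independently, each with probability $\eta^2$. As $\eta^2N\to\infty$, there are at least $\eta^2N/10\ge2N_0$ safe couples with probability $1-o(1)$.

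    A member of a safe couple is never opened as a single-item unit at a positive test, since the designated defective is either already open or in an earlier unit. Consequently, if a negative test has $j$ safe couples of terminal items, these items are unopened when the test is reached, and at least $j$ pairs are opened there. If there are $j$ safe couples of masked items, then all but at most one of their $2j$ members are opened in pairs, at positive tests or at the end. This accounts for at least $j$ further pairs. Hence
    \begin{equation}
        \PP\big(M(\D)+H(\D)>N,\ \text{fewer than }2N_0\text{ pairs are opened}\big)=o(1). \label{eq:pairs}
    \end{equation}

    \emph{Many opened pairs give many ties.} Now fix the labels and let $\D$ be random. The statuses, listed in order of opening, form a uniformly random binary string with $d$ ones. Let $Z_j$ be the fraction of defectives among the unopened items after $j$ items have been opened. This is a martingale with $Z_0=p$ and $\mathrm{Var}(Z_{n-N_0})\le p/N_0$. By Kolmogorov's maximal inequality, the event
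    \[
        \mathcal E=\big\{|Z_j-p|\le p/2\text{ for all }j\le n-N_0\big\}
    \]
    has probability at least $1-4/(pN_0)$.

    Suppose that a pair is about to be opened and that the current value $Z$ satisfies $|Z-p|\le p/2$. The conditional probability of a tie is then at least $2Z(1-Z)\ge p/2$, for large $n$. For $a=1,\dots,N_0$, let $I_a=0$ if an $a$-th pair is opened, $|Z-p|\le p/2$ just before it is opened, and it is not a tie. Let $I_a=1$ otherwise. Then $\PP(I_a=1\mid I_1,\dots,I_{a-1})\ge p/2$, so $\sum_aI_a$ stochastically dominates ${\rm Binomial}(N_0,p/2)$ and is at least $pN_0/4$ with probability $1-o(1)$.

    If at least $2N_0$ pairs are opened, then each of the first $N_0$ is opened while at least $N_0$ items remain. On $\mathcal E$, the sum $\sum_aI_a$ then counts the ties among these pairs. Therefore
    \begin{equation}
        \PP\big(\text{at least }2N_0\text{ pairs are opened, fewer than }pN_0/4\text{ ties}\big)=o(1). \label{eq:fewties}
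    \end{equation}
    Adding \eqref{eq:ties}, \eqref{eq:pairs} and \eqref{eq:fewties} proves the lemma.
\end{proof}

\paragraph{Combining the Two Steps}

For part (i), fix the seed, and let $\mathcal F$ consist of the correctly decoded sets of size $d$ with $M+H\le\sqrt n$. These sets have distinct outcome sequences, and $\sqrt n=o(d)$. By Corollary \ref{cor:kraft} and Lemma \ref{lem:masked}, the success probability is at most $e^{-\Omega(d)}+o(1)$, uniformly in the seed.

For part (ii), fix a seed for which all sets of size $d$ are decoded correctly. Extend the algorithm to other inputs by halting whenever the outcomes are inconsistent with every set of size $d$. The budget and the divisibility constraint then hold on all inputs. Consider the run on a set $\D_0$ of size $d-1$.
\begin{itemize}
    \item If two items $i$ and $j$ are masked, then $\D_0\cup\{i\}$ and $\D_0\cup\{j\}$ both produce the same outcomes as $\D_0$.
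    \item If two items $i$ and $j$ are terminal in the same negative test, then all their earlier tests are positive. Hence $\D_0\cup\{i\}$ and $\D_0\cup\{j\}$ produce the same outcomes as $\D_0$ before this test. Both make this test positive, and they agree with each other afterwards, since neither $i$ nor $j$ is tested again.
\end{itemize}
Either case contradicts zero error, so $M(\D_0)\le1$ and $H(\D_0)=0$. In particular, at most $d$ items avoid all negative tests, and so at most $d$ sets of size $d-1$ share any one outcome sequence. Choosing one set for each sequence gives a family of size at least $\frac1d\binom n{d-1}$. This contradicts Corollary \ref{cor:kraft}, applied with $N=1$, with $d-1$ in place of $d$, and with a constant in $(c,c_\gamma^-)$ in place of $c$.

For part (iii), fix any seed. Distinct sets now have distinct outcome sequences, whatever their sizes. The two observations above, applied with $\D$ in place of $\D_0$, give $M(\D)+H(\D)\le1$ for every $\D$. Fix $c'\in(c,c_\gamma^-)$. By Corollary \ref{cor:kraft}, the algorithm stops within $c'T_*$ tests on at most an $e^{-\Omega(d)}$ fraction of the sets of size $d$. Its expected number of tests is therefore at least $(c'-o(1))T_*$. \hfill$\square$

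\subsection{Proof of Theorem \ref{thm:upper} (Staggered Pooling Performance)} \label{sec:pf_upper}

The delays $r_1,\dots,r_m$ lie in $\{1,\dots,mK\}$ and are distinct modulo $m$, so the $k$ pools of an item are in distinct rounds. An item enters the reserve only before its closing round, and so has $h\in\{2,\dots,\gamma-1\}$ tests left. The splitting step uses at most $h$ of them. Thus no item is tested more than $\gamma$ times. Each item ends in a negative test or an individual test, so the output is always correct. There are at most $2(L+mK)+\gamma$ stages, since the reserve classes can be processed in parallel. The bound \eqref{eq:ratio} was proved in Lemma \ref{lem:coupling}, and it remains to count the tests.

Fix $\D$ of size $d$, and let $\mathcal G$ denote the random choices made by the defectives. Put
\begin{equation}
    \widehat U_j=\frac{\lceil KU_j\rceil}K,\qquad\lambda=\E[\widehat U_1\cdots\widehat U_m]\le\Lambda_m+\frac mK,\qquad x=(k^2m^m\lambda)^{1/\gamma}. \label{eq:x}
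\end{equation}
We regard $K$ and $L$ as fixed, so that $d/W=O(q)$.

A defective \emph{collides} if it shares a chosen pool with another defective. The number $C$ of colliding defectives satisfies $\E[C]\le kd^2/W=O(dq)$. A pool is \emph{bad} if a colliding defective chose it, so each round has at most $C$ bad pools. A defective that does not collide never enters the reserve, and it is found in its closing round.

\paragraph{The Individual Tests}

For $t\le s$, let $\mathcal A(t,s)$ be the set of pools in round $t$ that are bad, or are chosen by a defective with closing round at least $s$. This set depends only on $\mathcal G$, and it has at most $d$ elements.

If a non-defective item with closing round $s$ reaches Line \ref{line:individual}, then
\begin{equation}
    \text{for each }j=0,\dots,m,\text{ its pool in round }s-r_j\text{ lies in }\mathcal A(s-r_j,s). \label{eq:necessary}
\end{equation}
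To see this, note that the pool was positive. If it is not bad, it contains a defective that does not collide. Had that defective closed before round $s$, the pool would have been explained, and our item would have been deactivated.

Each $r\in\{1,\dots,mK\}$ arises from exactly one index $j$ and one value of $\lceil KU_j\rceil$. It is therefore among the delays of a given item with probability $1/K$. A given defective thus uses round $s-r$ and closes no earlier than $s$ with probability at most $\frac{mK-r+1}{KL}$. Similarly, it uses round $s$ with probability at most $\frac{m+1}L=\frac kL$. We apply the law of large numbers to the finitely many pairs $(r,s)$, and use $\E[C]=o(d)$, to obtain
\begin{equation}
    |\mathcal A(s,s)|\le\frac dL(k+\Delta),\qquad|\mathcal A(s-r,s)|\le\frac dL\Big(\frac{mK-r+1}K+\Delta\Big) \label{eq:Asize}
\end{equation}
for all $1\le s\le L$ and $1\le r\le mK$. Here $\Delta\in[0,L]$ is a function of $\mathcal G$ that tends to zero in probability.

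Given $\mathcal G$, the non-defectives satisfy \eqref{eq:necessary} independently. The number that do so is binomial, with mean at most
\begin{align}
    \frac n{W^k}\,\E\Big[\prod_{j=0}^m|\mathcal A(s-r_j,s)|\ \Big|\ \mathcal G\Big]
    &\stackrel{(a)}{\le}n\Big(\frac d{LW}\Big)^k\big(km^m\lambda+O(\Delta)\big)\nonumber\\
    &\stackrel{(b)}{\le}\Big(\frac xk+O(\Delta)\Big)T_*, \label{eq:individual}
\end{align}
where (a) uses \eqref{eq:Asize} and $(mK-r_j+1)/K\le m\widehat U_j$, and (b) uses $d/(LW)\le q/x$, $nq^k=T_*$ and \eqref{eq:x}. The defectives add at most $d=o(T_*)$ tests. Hence, Line \ref{line:individual} uses at most $(x/k+o(1))T_*$ tests in total, in expectation and with probability $1-o(1)$.

\paragraph{The Reserve}

Let $N_h$ be the number of reserve items with $h$ tests left. The first $\gamma-h$ pools of such an item were positive, and the defectives choose at most $d$ pools in each round. Hence
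\[
    \E[N_h]\le n(d/W)^{\gamma-h}+d=O(dq^{-h}).
\]
The reserve contains at most $C$ defectives, so splitting this class takes at most $N_hb^{-(h-1)}+1+(h-1)bC$ tests. Since $b=\lceil q^{-3/2}\rceil$ and $h\ge2$, the expectation of this quantity is
\[
    O\big(dq^{(h-3)/2}+dq^{-1/2}\big)=O(dq^{-1/2})=o(T_*).
\]
By Markov's inequality, the reserve also costs $o(T_*)$ tests with probability $1-o(1)$.

\paragraph{Combining the Terms}

The rounds contain $(L+mK)W$ pools. The total number of tests is therefore at most
\[
    \Big(x+\frac xk+\frac{mK}Lx+o(1)\Big)T_*=\Big(\varphi(\lambda)+\frac{mK}Lx+o(1)\Big)T_*,
\]
in expectation and with probability $1-o(1)$. Here we used $\gamma x/k=\gamma(k^{-m}m^m\lambda)^{1/\gamma}=\varphi(\lambda)$. In view of \eqref{eq:x}, choosing first $K$ and then $L$ sufficiently large completes the proof. \hfill$\square$

\section{The Sparse Setting} \label{sec:sparse}

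In this section, we show that part (i) of Theorem \ref{thm:converse} fails for every $\gamma\ge2$ once $d=o(\sqrt n)$.

\subsection{Sharing Last Tests}

We modify Algorithm \ref{alg:main} so that some items spend their last test in a pool that would be tested anyway. Let $R=mK+1$, extend the rounds to $t=L+R$, and make the following changes.
\begin{enumerate}
    \item In Line \ref{line:individual}, process the items in decreasing order of $U_0$, and mark the pools of each defective as soon as it is found. If an item's pool in the current round is already explained when its turn comes, deactivate and \emph{defer} the item instead of testing it.
    \item At the start of round $s+R$, consider the items deferred in round $s$. Among those whose $k$ pools are all explained, select as many as possible, up to $W$, as \emph{passengers}. Test all other items deferred in round $s$ individually, without marking any pools.
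    \item Assign the passengers to distinct pools of round $s+R$ by a uniformly random injection. Each passenger is added to the test of its pool, which we call its \emph{host}.
    \item After all tests, decide the passengers in reverse order of their rounds. Declare a passenger defective if and only if its host is positive and contains no other item declared defective.
\end{enumerate}
A deferred item has had $k$ tests and receives one more, so the divisibility constraint still holds.

\begin{theorem} {\em (Fewer Tests Below $\sqrt n$)} \label{thm:sparse}
    Fix $\gamma\ge2$ and $\epsilon>0$, and let $c_\gamma^{\rm sp}=\varphi(\Lambda_m')$, with $\Lambda_m'$ as in Lemma \ref{lem:coupling}. Then $c_\gamma^{\rm sp}<c_\gamma^-$. If $d\to\infty$ and $d=o(\sqrt n)$, there is an adaptive algorithm that tests each item at most $\gamma$ times, has a budget of $(c_\gamma^{\rm sp}+\epsilon)T_*$ tests, and attains $P_e\to0$.
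\end{theorem}
\begin{proof}
    See Section \ref{sec:pf_sparse}.
\end{proof}

Combining this with part (i) of Theorem \ref{thm:converse} gives the following.

\begin{corollary} {\em (Phase Transition)}
    Fix $\gamma\ge2$ and $c\in(c_\gamma^{\rm sp},c_\gamma^-)$, and let $d=\Theta(n^\theta)$ with $\theta\in(0,1)$. The smallest error probability attainable with a budget of $cT_*$ adaptive tests tends to zero if $\theta<\frac12$, and to one if $\theta>\frac12$.
\end{corollary}

The purpose of Theorem \ref{thm:sparse} is to locate the transition, and we do not claim that $c_\gamma^{\rm sp}$ is optimal.

\subsection{Proof of Theorem \ref{thm:sparse} (Fewer Tests Below $\sqrt n$)} \label{sec:pf_sparse}

The inequality $c_\gamma^{\rm sp}<c_\gamma^-$ follows from \eqref{eq:Lambda_prime}. We keep the notation of Section \ref{sec:pf_upper}, except that now
\[
    \lambda=\frac1k\,\E[(m+U_0)\widehat U_1\cdots\widehat U_m]\le\Lambda_m'+\frac mK,\qquad x=(k^2m^m\lambda)^{1/\gamma}.
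\]

For the analysis, we generate the hosts as follows. For each round, independently draw in advance a uniform injection from $\D$ into its $W$ pools, which is possible for large $n$, and include these injections in $\mathcal G$. Defective passengers take their pre-drawn hosts, and the other passengers are injected uniformly into the remaining pools. The passengers of a round are determined independently of its pre-drawn injection, so this gives the correct distribution.

Only colliding defectives can be deferred. For each colliding defective, with closing round $s$, we also call its pre-drawn host in round $s+R$ bad. Each round still has at most $C$ bad pools, and its positive pools lie in a set of size at most $d$ determined by $\mathcal G$. A positive pool that is not bad still contains a non-colliding defective, which is found in its closing round. Hence \eqref{eq:necessary}, \eqref{eq:Asize} and the bound on the reserve remain valid.

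\paragraph{The Number of Tests}

All bounds in this step hold with probability $1-o(1)$. Consider a non-defective item with closing round $s$ and $U_0=u$.

If the item is tested in Line \ref{line:individual}, then its pool in round $s$ is bad, or is chosen by a defective that closes after $s$, or is chosen by a defective that closes at $s$ and has $U_0<u$. There are at most $\frac dL(m+u+o(1))$ such pools. This holds uniformly in $u$, by the law of large numbers and monotonicity in $u$. Repeating \eqref{eq:individual} with $m+U_0$ in place of the factor $k$ shows that Line \ref{line:individual} uses at most $(x/k+o(1))T_*$ tests.

If the item is deferred, then its pool in round $s$ is chosen by a defective that closes at $s$ and has $U_0>u$. There are at most $\frac dL(1-u+o(1))$ such pools. By the same calculation, the number of items deferred in any one round is at most
\[
    \frac{T_*}L\Big(x^{-k}m^m\,\E[(1-U_0)\widehat U_1\cdots\widehat U_m]+o(1)\Big)\stackrel{(a)}{\le}\frac{T_*}L\Big(\frac xk+o(1)\Big)\le W+o(T_*),
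\]
where (a) uses $1-U_0\le m+U_0$ when $m\ge1$, and $\E[1-U_0]=\E[U_0]$ when $m=0$. The limit of $W$ passengers per round therefore causes only $o(T_*)$ individual tests.

A positive pool of round $t$ that is not bad is explained by the end of round $t+mK$. Thus, an item deferred in round $s$ that still has an unexplained pool at the start of round $s+R$ has $k$ positive pools, one of them bad. The expected number of such items is at most
\[
    d+nk\,\frac{\E[C]}W\Big(\frac dW\Big)^{k-1}=O(d)=o(T_*).
\]
Adding the $(L+2mK+1)W$ pools and the reserve, the total is at most
\[
    \Big(\varphi(\lambda)+\frac{2mK+1}Lx+o(1)\Big)T_*.
\]
For suitable $K$ and $L$, this is below $(c_\gamma^{\rm sp}+\epsilon)T_*$. Stopping at that budget thus adds only $o(1)$ to the error probability.

\paragraph{The Error Probability}

Every item other than a passenger is classified correctly. A pool hosts at most one passenger, and the other items in it can become passengers only in later rounds. By backward induction over the rounds, all passengers are classified correctly unless some defective passenger has a host that was chosen by another defective.

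The $k$ pools of a passenger are all explained. An error therefore requires a defective $i$ whose $k$ pools and pre-drawn host are each chosen by some other defective. These $\gamma$ pools lie in distinct rounds and are independent of the pools chosen by the other defectives. There are at most $d^\gamma$ ways to assign another defective to each of them, and each assignment is realized with probability at most $W^{-\gamma}$. A union bound over $i$ shows that the probability of a decoding error is at most
\[
    d\Big(\frac dW\Big)^\gamma=O(dq^\gamma)=O\Big(\frac{d^2}n\Big)=o(1).
\]
This completes the proof. \hfill$\square$

\section{Conclusion}

We have shown that, for fixed $\gamma\ge2$, adaptive testing of $\gamma$-divisible items cannot reach the counting bound when $d/\sqrt n\to\infty$ or when errors are forbidden. For small-error algorithms with $d/\sqrt n\to\infty$, and for Las Vegas algorithms, the factor of $e$ left open in \cite{Tan20} is reduced to one for $\gamma=2$, and to at most $\min\{1.11,\exp(2e^{2-\gamma})\}$ in general. We have also shown that strictly fewer tests suffice for small error when $d=o(\sqrt n)$.

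Two questions remain for $\gamma\ge3$. The first is the exact constant in $[c_\gamma^-,c_\gamma^+]$. The second concerns zero error with a fixed budget: our converse applies there, but Theorem \ref{thm:upper} does not control the worst-case number of tests.

\end{document}
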